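# Lowering the channel noise provably leads to compositional language in tabular signaling games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among one-to-one languages, the compositional ones are known to be optimal for communication through a noisy channel. In this paper, we prove that noise also lets learning find them. We study signaling games with any number $K$ of features, each taking $d\ge3$ values, and messages of $K$ symbols from a $d$-letter alphabet. The sender is a lookup table over whole messages, constrained to use all messages equally often, and the receiver is Bayes optimal. Training is natural gradient descent on the cross-entropy loss, with a small weight decay and a vanishing random perturbation. If the channel noise is lowered from its maximum to a small positive level, then from any initialization the sender's most likely messages form an exactly compositional language, with probability tending to one as the schedule slows down. Without noise, the same training started from the uniform policy does no better than chance. With a small constant noise, every one-to-one language is a trap.

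## 1. Introduction

Agents that share a goal can develop a communication protocol from scratch. Such a protocol is compositional when each part of a message has a meaning of its own. Human languages have this property, while the protocols learned in signaling games (Lewis (1969); Skyrms (2010)) usually lack it (Kottur et al. (2017)).

Kuciński et al. (2020) proposed channel noise as a cause of compositionality. In their experiments, it appeared in a narrow range of noise levels. They also proved that compositional languages maximize the expected reward among one-to-one languages, and Kuciński et al. (2021) showed that there are no other maximizers. These theorems describe the optimum, but do not say whether learning reaches it. They also hold at every nontrivial noise level, so they cannot single out a favorable range.

Our main contribution is a convergence theorem. We show that a gradient learner ends with a compositional language, with probability tending to one, if the noise is lowered slowly. The sender has a separate parameter for each pair of an object and a whole message, so its architecture does not reveal that messages consist of symbols. The theorem holds for any number of features, although the final objective can have a local optimum near each of the $(d^K)!$ one-to-one languages. We also show that a well-chosen constant noise level succeeds, whereas no noise and excessive noise both fail.

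The model is idealized. The alphabet has as many letters as a feature has values, and at least three. The sender uses all messages equally often, the receiver is always a best response, and the weight decay is small. Training runs in continuous time, with a perturbation whose size is tied to the speed of the schedule. The results are limits in this speed for a fixed game.

Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the theorems, and Section 5 lists open problems. The proofs are in Appendices A–E.

## 2. Related work

The idea that errors in transmission favor structured signals goes back to Nowak & Krakauer (1999). The closest work to ours is that of Kuciński et al. (2020; 2021), from which we take the game, the channel and the per-feature cross-entropy loss. The later paper also experiments with time-varying noise, and with a loss term that encourages one-to-one languages.

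Rigorous results on learning to signal mostly concern atomic signals (Argiento et al. (2009); Hu et al. (2011)). Models with compound signals are typically studied by simulation (Franke (2016); Freeborn (2025)). Wechsler et al. (2025) prove convergence in a model where speakers learn the meaning of a given phrasal form. We know of no earlier proof that a learner over unstructured messages selects a compositional code.

Lowering an artificial channel noise during optimization is a known heuristic in quantizer design, called noisy channel relaxation (Gadkari & Rose (1999)). It is related to deterministic annealing (Rose (1998)). Our objective is a variant of the information bottleneck (Tishby et al. (2000)), and our sender is normalized as in softassign (Gold & Rangarajan (1996)).

In our proof, features are matched to positions one at a time, through a race between quantities that blow up. Such races appear in tensor estimation and in shallow networks (Ben Arous et al. (2024); Ren et al. (2025); Yarotsky et al. (2026)). Here each competitor is a matrix, and the winner may pass near saddle points, where we must show that it does not become entangled with other features. We also use the tensorization of maximal correlation (Witsenhausen (1975)), the gradient inequality of Łojasiewicz (1965), and a version of the coupling argument of Jin et al. (2017).

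## 3. Method

**Signaling game** Let $[d]=\{1,\dots,d\}$. The sender observes features $X$, uniform on $[d]^K$, and sends a message $M\in[d]^K$. A language is a map $l\colon[d]^K\to[d]^K$. It is *compositional* if
$$l(x)_{\varphi(i)}=\nu_i(x_i),\qquad i=1,\dots,K,$$
for a permutation $\varphi$ of the positions and permutations $\nu_i$ of $[d]$. There are $K!(d!)^K$ such languages, and their conflict count (Kuciński et al. (2020)) is zero.

**Noise** The channel changes each symbol independently with probability $\varepsilon$, to a uniformly chosen different symbol. Its output is $Y$. We work with
$$\rho=1-\frac{d}{d-1}\,\varepsilon\in[0,1],$$
so a symbol is kept with probability $\rho$ and otherwise resampled uniformly. Let $T_\rho f(m)=\mathbb E[f(Y)\mid M=m]$.

**Agents** Write $\mathrm{Av}$ for the uniform average over $(x,m)$. Let $\Theta$ be the space of tables $\theta(x,m)$ with zero row and column sums, with the norm $|\theta|^2=\mathrm{Av}\,\theta^2$. Let $\Pi$ be the orthogonal projection onto $\Theta$. By Sinkhorn (1964), each $\theta\in\Theta$ determines a unique table
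$$w_\theta(x,m)=\exp\big(\theta(x,m)+f(x)+g(m)\big)$$
whose rows and columns have average one. The sender's policy is $\pi_\theta(m\mid x)=d^{-K}w_\theta(x,m)$. These policies are exactly the mixtures of one-to-one languages that give every pair $(x,m)$ positive probability. The *greedy language* is $x\mapsto\arg\max_m\pi_\theta(m\mid x)$, and is defined when there are no ties.

The receiver reports the posterior distribution of each feature. If $w^i(x_i,m)$ is the average of $w$ over the other features, then $\mathbb P(X_i=a\mid Y=y)=T_\rho w^i(a,y)/d$.

**Training pipeline** The loss is the receiver's total cross-entropy, plus $\lambda$ times the mean KL divergence of $\pi_\theta(\cdot\mid x)$ from the uniform distribution. Up to a constant, it equals $-J_\rho$, where
$$J_\rho(\theta)=\sum_{i=1}^K I(X_i;Y)-\lambda\, I(X;M).$$
The natural gradient of $J_\rho$ is
$$V_\rho(\theta)=\Pi\sum_{i=1}^K T_\rho\log T_\rho w_\theta^i-\lambda\theta.\tag{1}$$
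The first term reinforces each pair $(x,m)$ by the receiver's expected log-likelihood, and the second is a weight decay. For a large integer $n$, the sender follows
$$d\theta_t=V_{\rho(t)}(\theta_t)\,dt+n^{-3/2}\,dW_t,\qquad 0\le t\le n^2,\tag{2}$$
where $W$ is a standard Brownian motion in $\Theta$. Over the whole run, the perturbation has size of order $n^{-1/2}$. It breaks ties, but it is too weak to cross a barrier of fixed height.

The annealing schedule has $n$ epochs of length $n$:
$$\rho(t)=\min\big(\lfloor t/n\rfloor/n,\ \rho_1\big).\tag{3}$$
It depends only on $n$ and on the final level $\rho_1$.

## 4. Results

For a language $l$ and $s\in(0,1)$, define the policy
$$\pi^{l,s}(m\mid x)=\prod_{j=1}^K\Big(s\,\mathbf 1(m_j=l(x)_j)+\frac{1-s}{d}\Big).$$
For $\sqrt\lambda\le\rho<1$, let $s(\rho)$ be the root in $(0,1)$ of
$$\rho L(\rho s)=\lambda L(s),\qquad L(s)=\log\frac{1+(d-1)s}{1-s}.\tag{4}$$
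Lemma 2 shows that this root is unique and tends to $1$ as $\rho\to1$.

**Decreasing noise** The following is our main result.

**Theorem 1.** *For every $d\ge3$ there is $\lambda_d\in(0,1)$ with the following property. Fix any $K\ge1$, $\lambda\in(0,\lambda_d)$, $\rho_1\in(\sqrt\lambda,1)$ and $\theta_0\in\Theta$, and run (2) with the schedule (3). As $n\to\infty$, the final policy converges in distribution to $\pi^{l,s(\rho_1)}$, where $l$ is a uniformly random compositional language. In particular, the final greedy language is compositional with probability tending to one.*

The constant $\lambda_d$ does not depend on $K$, and the final noise may be arbitrarily small.

**Constant noise** The next theorem shows that the noise is responsible for this outcome.

**Theorem 2.** *Let $d\ge3$, $K\ge1$ and $\lambda\in(0,\lambda_d)$. Run (2) with a constant $\rho$.*

*(a) No noise. If $\rho=1$ and $\theta_0=0$, then for every $n$ the final greedy language is compositional with probability at most $K!(d!)^K/(d^K)!$.*

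*(b) Weak noise. If $\rho<1$ is fixed and close enough to $1$, then for every one-to-one language $l$ there is a nonempty open set of initializations from which the final greedy language is $l$ with probability tending to one.*

*(c) Critical noise. If $\rho=\sqrt\lambda+b/n$ with $b>0$ fixed, and $\theta_0=0$, then the conclusion of Theorem 1 holds with $s(\sqrt\lambda)$ in place of $s(\rho_1)$.*

*(d) Excessive noise. If $\rho<\sqrt\lambda$ is fixed and $\theta_0=0$, then the final policy converges in probability to the uniform one.*

For four shapes and four colors, the bound in (a) is below $10^{-10}$.

**Mechanism** The uniform policy is stable until $\rho$ reaches $\sqrt\lambda$. At that point, the only directions that lose stability are those linking one feature to one position. These $K^2$ links evolve almost independently, and one of them blows up first. While it grows into a complete vocabulary for its feature, the channel prevents the growth of the directions that would entangle it with anything else (Lemma 3). Afterwards, the other links involving that feature or that position are damped. The race then repeats among the remaining links.

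## 5. Conclusions and future work

We proved that, in a tabular signaling game, slowly decreasing channel noise leads gradient learning to a compositional language. The structure forms at a critical noise level and survives when the noise is then made arbitrarily weak.

Several questions remain. Our $\lambda_d$ comes from a compactness argument, and we do not bound how large $n$ must be. Binary features are not covered, because the cubic term that drives the race vanishes for $d=2$. It would also be interesting to treat larger alphabets, receivers that learn at a finite speed, and neural agents.

## A. Product policies

Throughout the appendices, $d\ge3$, $\lambda\in(0,1)$, $\rho_c=\sqrt\lambda$ and $V=V_{\rho_c}$. Positive constants $c,C$ may change from line to line and never depend on $n$.

For $z\in\Theta$, let $\bar z$ be the unique table of the form $z-f(x)-g(m)$ with $\mathbb E[\bar z\mid X]=\mathbb E[\bar z\mid M]=0$ under $\pi_\theta$. The map $\theta\mapsto w_\theta$ is analytic, being the inverse of the nonsingular analytic map $w\mapsto\Pi\log w$. Its derivative in the direction $z$ is $w_\theta\bar z$. The Fisher inner product is $\langle z,z'\rangle_\theta=\mathbb E[\bar z\bar z']$. Differentiation gives $DJ_\rho(\theta)z=\langle V_\rho(\theta),z\rangle_\theta$ and
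$$\langle z',DV_\rho(\theta)z\rangle_\theta=\sum_i\mathbb E\Big[\mathbb E[\bar z'\mid X_i,Y]\;\mathbb E[\bar z\mid X_i,Y]\Big]-\lambda\langle z',z\rangle_\theta.$$
Thus $DV_\rho(\theta)$ is self-adjoint for $\langle\cdot,\cdot\rangle_\theta$. With $h=\bar z$ and $\|h\|^2=\mathbb Eh^2$, its quadratic form is
$$\Gamma(h)-\lambda\|h\|^2,\qquad \Gamma(h)=\sum_i\big\|\mathbb E[h\mid X_i,Y]\big\|^2.\tag{5}$$
We call a zero of a gradient field *stable* if all eigenvalues of the derivative are negative, and *unstable* if one of them is positive.

When $K=1$, we write $\mathcal A$, $v_\rho$ and $v$ for $\Theta$, $V_\rho$ and $V$. Explicitly,
$$v_\rho(A)=\Pi\big[\rho\log q-\lambda\log w\big],\qquad w=w_A,\quad q=1-\rho+\rho w.\tag{6}$$
For $A\in\mathcal A$, put $A^{ij}(x,m)=A(x_i,m_j)$. These tables form mutually orthogonal subspaces $\mathcal A^{ij}\subset\Theta$, which we call *blocks*.

**Lemma 1.** *(a) Split the game into two smaller ones, each with equally many features and positions, and let $\theta',\theta''$ be their parameters. Then $w_{\theta'+\theta''}=w_{\theta'}w_{\theta''}$ and $V_\rho(\theta'+\theta'')=V_\rho(\theta')+V_\rho(\theta'')$, where the right-hand sides are computed in the smaller games.*

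*(b) If $y=\sum_{i,j}A_{ij}^{ij}$, then the component of $V_\rho(y)$ in $\mathcal A^{ij}$ is*
$$(\rho^2-\lambda)A_{ij}+\tfrac12\rho^2(1-\rho)\,\Pi(A_{ij}^2)+O(|y|^3).$$

*Proof.* (a) The product has the required form and the required averages. For a feature $i$ of the first game, averaging over the features of the second removes the factor $w_{\theta''}$ from $w^i$. Now apply (1).

(b) We have $w_y=1+y+\frac12\Pi(y^2)+O(|y|^3)$. With $y_i=\sum_jA_{ij}^{ij}$, this gives
$$T_\rho\log T_\rho w^i=T_\rho^2(w^i-1)-\tfrac12\rho^2T_\rho(y_i^2)+O(|y|^3).$$
Pair (1) with $B^{ij}$. Only the $i$th summand contributes, and $T_\rho B^{ij}=\rho B^{ij}$. A product of three block tables has average zero unless all three lie in the same block, since otherwise some variable occurs only once. Hence $\mathrm{Av}[B^{ij}y^2]=\mathrm{Av}[B^{ij}y_i^2]=\mathrm{Av}[BA_{ij}^2]$. □

For a permutation $\nu$ of $[d]$, let $A_\nu(\rho)\in\mathcal A$ be the parameter of the one-feature policy $\pi^{\nu,s(\rho)}$. A *$k$-state* is a sum of $k$ tables $A_\nu(\rho)^{ij}$, with distinct features $i$, distinct positions $j$, and arbitrary permutations. The $0$-state is $0$. The $K$-states are the parameters of the policies $\pi^{l,s(\rho)}$ with $l$ compositional.

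**Lemma 2.** *For $\rho_c\le\rho<1$, equation (4) has a unique root $s(\rho)\in(0,1)$, and $s(\rho)\to1$ as $\rho\to1$. Every $k$-state is a zero of $V_\rho$, and every $K$-state is stable.*

*Proof.* Let $g(s)=\rho L(\rho s)-\lambda L(s)$. Since $L'(s)=d/((1+(d-1)s)(1-s))$, the derivative $g'(s)$ has the sign of
$$(\rho^2-\lambda)+(d-2)\rho(\rho-\lambda)s-(d-1)\rho^2(1-\lambda)s^2.$$
This concave quadratic is positive for small $s>0$. Also $g(0)=0$ and $g(1^-)=-\infty$. So $g$ has exactly one zero in $(0,1)$, and $g'<0$ there. For fixed $s$, we have $g(s)\to(1-\lambda)L(s)>0$ as $\rho\to1$, which gives the limit. By (6), $v_\rho(A_\nu(\rho))=0$, and Lemma 1(a) extends this to $k$-states.

For stability, first consider one symbol given the value of its feature. Its density $(w_b)$ has one entry $w_+=1+(d-1)s$ and $d-1$ entries $w_-=1-s$. A centered function of the symbol has the form $h=D/w$ with $\sum_bD_b=0$, and
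$$\|\mathbb E[h\mid Y]\|^2-\lambda\|h\|^2=\frac1d\sum_b\phi(w_b)D_b^2,\qquad \phi(w)=\frac{\rho^2}{1-\rho+\rho w}-\frac\lambda w.$$
We have $(d-1)\phi(w_+)+\phi(w_-)=g'(s)<0$. The sign of $\phi(w)$ is that of the increasing function $\rho(\rho-\lambda)w-\lambda(1-\rho)$, so $\phi(w_-)<0$. The form is therefore negative on $(d-1,-1,\dots,-1)$ and on the nonzero vectors $D$ supported on the small entries. These two subspaces are orthogonal for the form, so it is negative definite.

Thus the channel maps centered functions of one symbol with norm less than $\sqrt\lambda$. At a $K$-state, the symbols are independent given $X$. Singular values multiply under tensor products, so $\|\mathbb E[h\mid X,Y]\|^2<\lambda\|h\|^2$ for every $h=\bar z\ne0$.

Finally, the features are independent given $Y$, and $\mathbb E[h\mid Y]=0$. Hence the projections $\mathbb E[h\mid X_i,Y]$ are mutually orthogonal. Bessel's inequality gives $\Gamma(h)\le\|\mathbb E[h\mid X,Y]\|^2$, so (5) is negative. □

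By the implicit function theorem, $A_\nu(\rho)$ is smooth in $\rho$ and continues slightly below $\rho_c$. We define $k$-states there too. The $K$-states remain stable by continuity.

**Lemma 3.** *(a) All eigenvalues of $DV_\rho(0)$ are at most $\rho^2-\lambda$.*

*Now let $k<K$ and $o=\sum_{i\le k}A_{\mathrm{id}}(\rho_c)^{ii}$.*

*(b) The operator $DV(o)$ has no positive eigenvalue, and its kernel is $\mathcal N=\bigoplus_{i,j>k}\mathcal A^{ij}$.*

*(c) Let $p=o+A^{k+1,k+1}$, with $A\in\mathcal A$ arbitrary. If $z$ is $\langle\cdot,\cdot\rangle_p$-orthogonal to $\mathcal A^{k+1,k+1}$, then $\langle z,DV(p)z\rangle_p\le0$.*

*Proof.* At any parameter $\sum_iA_i^{ii}$, the triples $(X_i,M_i,Y_i)$ are independent. Write $h=\bar z$ as an orthogonal sum $\sum_{S\neq\emptyset}h_S$, where $h_S$ depends only on the pairs $(X_i,M_i)$ with $i\in S$ and is centered in each of them (Efron & Stein (1981)). Conditioning on $X$, on $M$ or on $(X_i,Y)$ acts on each coordinate separately, so it respects this decomposition. Hence
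$$\mathbb E[h_S\mid X]=\mathbb E[h_S\mid M]=0,\qquad\Gamma(h)=\sum_S\Gamma(h_S).$$

If $i\notin S$, then $\mathbb E[h_S\mid X_i,Y]=\mathbb E[h_S\mid Y]=0$. For $i\in S$, put $g_i=\mathbb E[h_S\mid X_i,M]$. This function is centered in each $M_j$ with $j\in S\setminus\{i\}$. These symbols are uniform, and independent of each other and of $(X_i,M_i)$. Therefore
$$\|\mathbb E[h_S\mid X_i,Y]\|\le\|\mathbb E[g_i\mid X_i,M_i,Y]\|=\rho^{|S|-1}\|g_i\|.\tag{7}$$
The features are independent given $M$, and $\mathbb E[g_i\mid M]=0$. So the $g_i$ are mutually orthogonal projections of $h_S$, and
$$\Gamma(h_S)\le\rho^{2|S|-2}\|h_S\|^2.\tag{8}$$
For $S=\{i\}$, the quantity $\Gamma(h_S)$ is the one-feature form at $A_i$. It equals $\rho^2\|h_S\|^2$ if $A_i=0$. Together with (8), this proves (a).

Now let $\rho=\rho_c$. By (8), sets with $|S|\ge2$ contribute nonpositively to (5). Singletons $\{i\}$ with $i\le k$ contribute negatively by Lemma 2, and those with $A_i=0$ contribute zero. The assumption in (c) says that $h_{\{k+1\}}=0$. This proves (c) and the first part of (b).

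It remains to find the kernel. Sets with $|S|\ge3$ contribute negatively, and the singletons give the blocks $\mathcal A^{ii}$ with $i>k$. Let $S=\{i,j\}$. Equality in (8) requires $h_S=g_i+g_j$ and equality in (7). Since all outcomes have positive probability, the latter means that $g_i$ depends only on $(X_i,M_j)$, and likewise $g_j$ only on $(X_j,M_i)$.

Suppose that $i\le k$. The matrix $w_{A_{\mathrm{id}}}$ is invertible, so $\mathbb E[g_i\mid M]=0$ forces $g_i=0$. Then $\mathbb E[g_j\mid X]=\mathbb E[h_S\mid X]=0$ forces $g_j=0$ for the same reason. If instead $i,j>k$, equality holds exactly on $\mathcal A^{ij}\oplus\mathcal A^{ji}$. □

## B. The game with one feature

This is the only place where $\lambda$ has to be small.

**Lemma 4.** *There is $\lambda_d\in(0,1)$ such that, for $\lambda<\lambda_d$, every zero of $v$ other than $0$ and the $A_\nu(\rho_c)$ is unstable.*

*Proof.* Write $\rho=\rho_c$, and define
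$$\psi_\rho(w)=\frac{w-1}{w(1-\rho+\rho w)},\qquad\Psi_\rho(w)=\int_1^w\psi_\rho\ \ge0.$$
By (5) and (6), a zero that is not unstable gives a positive $d\times d$ matrix $w$, with row and column sums $d$, such that
$$\Psi_\rho(w_{ab})=\alpha_a+\beta_b\quad\text{for some }\alpha,\beta,\tag{9}$$
$$\sum_{a,b}\psi_\rho(w_{ab})D_{ab}^2\le0\quad\text{for all }D\in\mathcal A.\tag{10}$$
View the entries as edges between rows and columns. Call an edge *heavy* if its entry is at least $1$, and *light* otherwise. Every vertex has a heavy edge. A *leaf* is a vertex with exactly one, and that entry then exceeds $1$.

In Steps 1–3 we consider the limiting case $\rho=0$, where $\psi(w)=1-1/w$ and $\Psi(w)=w-1-\log w$. We show that if $w\not\equiv1$, then the heavy edges form a perfect matching. Taking $D=\pm1$ alternately along a cycle, we see from (10) that the sum of $\psi$ over any cycle is nonpositive. We also use
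$$G(r)=\Psi\Big(\frac1{1+r}\Big)=\int_0^r\frac{t\,dt}{(1+t)^2},\qquad r\ge0.$$
Note that $\Psi(w)\le G(r)$ implies $\psi(w)\ge-r$.

*Step 1: the heavy edge of a leaf is smaller than every adjacent heavy edge.* By symmetry, let the leaf be a column $b$, with heavy entry $p=w_{ab}$. The column contains a light entry $y=w_{a'b}\ge(d-p)/(d-1)$, so
$$-\psi(y)\le\frac{p-1}{d-p}.\tag{11}$$
Suppose that $p'=w_{ab'}\in[1,p]$ for some $b'\ne b$. Put $y'=w_{a'b'}$, $r=(p-1)/p'$ and $e=(p-p')\psi(p)$. Since $d\ge3$, we have $d-p>p'$. Hence
$$-\psi(y)<r\le\psi(p)+e.$$
Moreover,
$$G(r)-G(\psi(p'))=\int_{p'}^p\frac{t-1}{(t+p'-1)^2}\,dt\le\int_{p'}^p(\psi-\psi^2).$$
By (9), $\Psi(y')=\Psi(y)-\int_{p'}^p\psi$, and we know that $\Psi(y)<G(r)$. Therefore
$$0\le\Psi(y')<G(\psi(p'))-\int_{p'}^p\psi^2\le G(\psi(p'))-e\,\psi(p').$$
The last inequality holds because $\psi$ is concave, so its mean square on $[p',p]$ is at least $\frac14(\psi(p)+\psi(p'))^2\ge\psi(p)\psi(p')$.

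As $G'(t)\le t$, it follows that $e<\psi(p')$ and $\Psi(y')\le G(\psi(p')-e)$. So $\psi(y')\ge e-\psi(p')$. The sum of $\psi$ over the cycle $p,p',y',y$ is then positive, a contradiction.

Consequently, a leaf in a heavy component with more than one edge has $p<d/2$. By (11), it has a light edge $y$ with
$$-\psi(y)<\psi(p).\tag{12}$$

*Step 2: no heavy path with at least two edges joins two leaves.* Let $p,\tilde p$ be the end entries of such a path. By Step 1, the path has at least three edges, and the sum of $\psi$ along it exceeds $2\psi(p)+\psi(\tilde p)$.

Suppose that the leaves are a column $b$ and a row $\tilde a$. Let $y=w_{a'b}$ and $\tilde y=w_{\tilde ab'}$ be their light edges from (12). By (9),
$$\Psi(w_{\tilde ab})=\Psi(y)+\Psi(\tilde y)-\Psi(w_{a'b'})\le\Psi(y)+\Psi(\tilde y)+(1-y)(1-\tilde y)=\Psi(y\tilde y).$$
Thus $w_{\tilde ab}\ge y\tilde y$, and
$$-\psi(w_{\tilde ab})\le(1+\psi(p))(1+\psi(\tilde p))-1\le2\psi(p)+\psi(\tilde p).$$
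Closing the path with this edge gives a cycle with positive sum.

Suppose instead that both leaves are on the same side. Say they are columns $b,\tilde b$, with $\beta_b\ge\beta_{\tilde b}$ and with $p$ in column $b$. Take $y=w_{a'b}$ from (12). If $a'$ lies on the path, then $y$ closes an initial segment of it into a cycle with positive sum. Otherwise, $\Psi(w_{a'\tilde b})\le\Psi(y)$ gives $\psi(w_{a'\tilde b})\ge\psi(y)>-\psi(p)$. Closing the path through $a'$ again gives a positive sum.

*Step 3: every heavy component is a single edge.* By Step 2, it suffices to find two leaves in any larger component. This is clear for a tree.

A heavy cycle consists of entries equal to $1$, so every entry above $1$ is a bridge of the heavy graph. By (9), the entries equal to $1$ form a complete bipartite graph, between the minimizers of $\alpha$ and those of $\beta$. Also by (9), $w$ cannot have both a constant row and a constant column. Say it has no constant row. Then two rows of a heavy cycle each have an entry above $1$. The parts beyond these two bridges are disjoint and contain no entry equal to $1$. So they are trees, and each contains a leaf.

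*Step 4: a matching is symmetric, for any $\rho\in(0,1)$.* Suppose that (9) holds, that the diagonal entries exceed $1$, and that all other entries are below $1$. Choose $a$ maximizing $\alpha_a-\beta_a$. Then $w_{ab}\le w_{ba}$ for all $b$. Row $a$ and column $a$ have the same sum, so equality holds throughout, and $\alpha-\beta$ is constant. We may thus take $\beta=\alpha$.

For $t>0$, let $1+u_+(t)$ and $1-u_-(t)$ be the two solutions of $\Psi_\rho=t$. The function
$$\frac{\Psi_\rho(1+u)}{u^2}=\int_0^1\frac{r\,dr}{(1+ru)(1+\rho ru)}$$
is strictly decreasing in $u$, so $u_+/u_-$ is strictly increasing in $t$. The row sums give
$$u_+(2\alpha_a)=\sum_{b\ne a}u_-(\alpha_a+\alpha_b).$$
Hence $u_+/u_-$ is at most $d-1$ at $2\max\alpha$, and at least $d-1$ at $2\min\alpha$. So $\alpha$ is constant, and $w$ has a constant diagonal and constant off-diagonal entries. By the uniqueness in Lemma 2, it corresponds to $A_{\mathrm{id}}(\rho_c)$.

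*Step 5: small $\rho$.* Suppose that there are counterexamples $w^{(k)}$ with $\rho_k\to0$. By (6), their parameters equal $\rho_k^{-1}\Pi\log(1+\rho_k(w^{(k)}-1))$, and so they are bounded. Along a subsequence, $w^{(k)}$ converges to a positive matrix $w$ satisfying (9) and (10) with $\rho=0$.

If $w\not\equiv1$, then by Steps 1–3 the hypothesis of Step 4 holds for large $k$, after permuting the columns. This is a contradiction.

If $w\equiv1$, we may assume that $(w^{(k)}-1)/|w^{(k)}-1|\to B\in\mathcal A$. Then (10) gives $\sum B D^2\le0$ for all $D\in\mathcal A$. Choose an entry $B_{ab}>0$, and take $D=(\mathbf 1_a-\frac1d)\otimes(\mathbf 1_b-\frac1d)$. The sum equals $(1-2/d)^2B_{ab}>0$, a contradiction. □

## C. Perturbed gradient flows

In this section, $u$ is the gradient of an analytic function $f$ on a Euclidean space, with respect to a smooth Riemannian metric. A continuous path $A$ is a *$\kappa$-orbit* of $u$ if
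$$\Big|A_{t'}-A_t-\int_t^{t'}u(A)\Big|\le\kappa\qquad\text{whenever }0\le t'-t\le1.$$
By Gronwall's inequality, on short intervals a bounded $\kappa$-orbit is within $C\kappa$ of an exact orbit.

We will use the following standard contraction property. Near a stable zero $o$, the flow over a suitable fixed time halves the distance to $o$. Hence, for small $\kappa$, a $\kappa$-orbit that starts in a small fixed ball around $o$ satisfies
$$|A_t-o|\le C\big(e^{-ct}|A_0-o|+\kappa\big).\tag{13}$$
The constants are uniform over a compact smooth family of fields and stable zeros. The same argument gives (13) when the member of the family moves by $O(\kappa)$ per unit time.

**Lemma 5.** *For a compact set $\mathcal K$, there are $\beta>0$ and a continuous, strictly increasing function $\chi$ such that every $\kappa$-orbit in $\mathcal K$, with $\kappa$ small, satisfies*
$$\int_t^{t'}|u(A)|\le\chi(f(A_{t'}))-\chi(f(A_t))+C(t'-t+1)\kappa^\beta.$$

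*Proof.* The Łojasiewicz inequality states that near any point $A$ we have $|\nabla f|\ge c|f-f(A)|^{1-\beta}$ for some $\beta\in(0,1)$. So there are finitely many numbers $y_j$ and one $\beta$ such that $|u|\ge c\min_j|f-y_j|^{1-\beta}$ on a compact neighborhood of $\mathcal K$. Define $\chi$ by $\chi'(y)=C\sum_j|y-y_j|^{\beta-1}$. It is $\beta$-Hölder, and for large $C$ we have $\frac d{dt}\chi(f)\ge|u|$ almost everywhere along exact orbits. Cut $[t,t']$ into short intervals, and compare with an exact orbit on each. □

**Lemma 6.** *Let $\mathcal K$ be a compact set in which every zero of $u$ is unstable. Let $T\le1/\sigma$. For $t\le T$, let $u_t$ be deterministic fields within $\sigma^{1/2}$ of $u$ in the $C^1$ norm on a fixed neighborhood of $\mathcal K$. Then, with probability tending to one as $\sigma\to0$, uniformly in the initial point, the solution of*
$$d\theta=u_t(\theta)\,dt+\sigma\,dW$$
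*does not stay in $\mathcal K$ throughout any subinterval of $[0,T]$ of length $\log^4(1/\sigma)$.*

*Proof.* We first claim that each $\theta^*\in\mathcal K$ is the center of a ball which the solution leaves within time $C\log(1/\sigma)$ with probability at least $1/4$, from any starting point in it. If $u(\theta^*)\ne0$, the drift achieves this in bounded time.

Otherwise, use the metric at $\theta^*$, for which $H=Du(\theta^*)$ is self-adjoint. Let $\mu>0$ be its top eigenvalue, with a unit eigenvector $e$. Measure time from the start, and let $\theta'$ be the solution driven by $W_t+h\min(t,1)e$. By the Cameron–Martin formula, for a small constant $h$ the two driving paths are at total variation distance at most $1/2$. While both solutions are in the ball, $\Delta=\theta'-\theta$ satisfies
$$\dot\Delta=(H+E_t)\Delta+\sigma he\,\mathbf 1(t\le1),$$
where $\|E_t\|$ is as small as we wish.

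Let $\Delta^+$ be the component of $\Delta$ in the top eigenspace, and put $Q=|\Delta^+|^2-|\Delta-\Delta^+|^2$. At time $1$, we have $Q\ge c\sigma^2$. Take $\mu_0\in(0,\mu)$ larger than all the other eigenvalues. For small $\|E_t\|$, we get $\dot Q\ge2\mu_0Q$ when $t\ge1$. So the two solutions cannot both remain in the ball for time $C\log(1/\sigma)$. Their probabilities of remaining sum to at most $1$ and differ by at most $1/2$. This proves the claim.

By compactness and the Markov property, there is $r>0$ such that a solution started in $\mathcal K$ moves by $r$ within time $\log^3(1/\sigma)$, except with probability $\exp(-c\log^2(1/\sigma))$. Take a union bound over the integer starting times. With probability tending to one, the solution is also a $2\sigma^{1/2}$-orbit of $u$ while it is in $\mathcal K$. A stay of length $\log^4(1/\sigma)$ would then give $\int|u|\ge c\log(1/\sigma)$, contrary to Lemma 5. □

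## D. Explosion of a single block

Define the cubic form
$$\Phi(A)=\tfrac16\lambda(1-\rho_c)\,\mathrm{Av}\,A^3,\qquad A\in\mathcal A.$$
By Lemma 1(b), $v=\nabla\Phi+O(|A|^3)$. The one-feature objective at $\rho_c$, which we denote by $F$, therefore satisfies $F=\Phi+O(|A|^4)$. The divergence of $\nabla\Phi$ is a multiple of the trace of $D\mapsto\Pi(AD)$, with the product taken entrywise. It vanishes, because $\Pi$ has a constant diagonal and $\mathrm{Av}\,A=0$.

The restriction of $\Phi$ to the unit sphere has finitely many critical values. Let $c_0>0$ be smaller than all the positive ones, and put
$$\mathcal G_R=\{A:\ |A|>R,\ \Phi(A)>c_0|A|^3\}.$$

**Lemma 7.** *There is $\eta>0$ with the following property. Suppose that $A_0\in\mathcal G_0$ and*
$$A_t=A_0+\int_0^t\big(\nabla\Phi(A)+e\big)+\xi_t,\qquad0\le t\le T,$$
*where $|\xi_t|\le\eta|A_0|$, and $|e_t|\le\eta|A_t|^2$ whenever $|A_t|\ge|A_0|/2$. Then*
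$$T\le\frac1{c_0|A_0|},\qquad\Phi(A_T)\ge\frac{c_0}2|A_T|^3,\qquad\int_0^T|A|^2\le C|A_T|.$$

*Proof.* Put $Z=A-\xi$ and $U=Z/|Z|$. While $|Z|\ge\frac34|A_0|$, we have $\dot Z=\nabla\Phi(Z)+O(\eta|Z|^2)$. Writing $\nabla_S$ for the gradient on the sphere, we obtain
$$\frac d{dt}\Phi(U)\ge|Z|\big(|\nabla_S\Phi(U)|^2-C\eta\big),\qquad\frac d{dt}|Z|\ge\big(3\Phi(U)-C\eta\big)|Z|^2.$$
Since $c_0$ is a regular value, for small $\eta$ the first inequality keeps $\Phi(U)$ above $c_0$. The second then gives $\frac d{dt}|Z|\ge c_0|Z|^2$ on all of $[0,T]$. The three bounds follow. □

**Lemma 8.** *Let $c_0$ be sufficiently small, and let $\varsigma>0$. Let $a(\tau)$ be constant between consecutive integers, with $a(\tau)=O(1+|\tau|)$ and $\liminf_{\tau\to\infty}a(\tau)>0$. From any initial time and point, the solution of*
$$dA=\big(a(\tau)A+\nabla\Phi(A)\big)\,d\tau+\varsigma\,dB,\tag{14}$$
*where $B$ is a standard Brownian motion in $\mathcal A$, almost surely visits every $\mathcal G_R$ and explodes at a finite time $\zeta$. The law of $\zeta$ has no atoms.*

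*Proof.* By Girsanov's theorem and localization, at any time after the initial time $\tau_0$ the law of the solution, restricted to non-explosion, is absolutely continuous. Let $\tau_r$ be the first time at which $|A|=2r$.

*Growth.* Fix the increments of $B$ after $\tau_0+1$. Where it is defined, the solution map from time $\tau_0+1$ to time $\log^2r$ is injective, with Jacobian $\exp(N\int a)$, where $N=\dim\mathcal A$. So the set that it sends into the ball of radius $2r$ has volume at most $Cr^N\exp(-c\log^2r)$. This tends to zero, and absolute continuity gives $\mathbb P(\tau_r\le\log^2r)\to1$.

*Direction.* For $t\le2r\log^2r$, the process $\hat A_t=A_{\tau_0+t/r}/r$ has drift $\nabla\Phi(\hat A)+O(r^{-1}\log^2r)\hat A$ and noise level $\varsigma r^{-3/2}$. At a nonzero point, the Hessian of $\Phi$ has a positive direction, by the last computation in Appendix B. So Lemma 6 applies to the annulus $1\le|\hat A|\le2$.

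Consider the last crossing $[t_0,t_1]$ of this annulus before the radius $2$ is first reached. With probability tending to one, it lasts $O(\log^4r)$ and is an $r^{-1/2}$-orbit of $\nabla\Phi$. Then
$$3=|\hat A_{t_1}|^2-|\hat A_{t_0}|^2=\int_{t_0}^{t_1}6\Phi(\hat A)+o(1).$$
Let $t_2$ be the first time of the crossing at which $\Phi\ge0$. On the annulus, $6\Phi=2\langle\hat A,\nabla\Phi\rangle\le4|\nabla\Phi|$. Hence $\int_{t_2}^{t_1}|\nabla\Phi|\ge3/4-o(1)$, and Lemma 5 gives $\chi(\Phi(\hat A_{t_1}))\ge\chi(0)+1/2$. Thus $\Phi(\hat A_{t_1})>8c_0$, if $c_0$ is small in terms of $\Phi$ alone. This means that $A_{\tau_r}\in\mathcal G_r$.

*Explosion.* Apply Lemma 7 from time $\tau_r$, with $e=aA$ and with $\xi$ the noise increment. With probability tending to one, the solution cannot exist until $\tau_r+1$. Letting $r\to\infty$ proves the first assertion.

*Atoms.* By the Markov property at integer times, it suffices to treat constant $a$ and initial time $0$. Suppose that $\mathbb P_A(\zeta=\tau)>0$. By absolute continuity, for each $\tau'\in(0,\tau)$ the set of points $A'$ with $\mathbb P_{A'}(\zeta=\tau')>0$ has positive volume. Under a Gaussian initial law, $\zeta$ would then have uncountably many atoms, which is impossible. □

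## E. Emergence of compositional communication

Fix $\lambda<\lambda_d$, and write $\delta=1/n$. Let $\Omega$ be the event that $|W_t-W_{t'}|\le\log n$ for all $t,t'\le n^2$ with $|t-t'|\le1$. Its probability tends to one. If $\rho$ stays away from $1$, then $V_\rho(\theta)+\lambda\theta$ is bounded, so on $\Omega$ the parameter stays in a fixed ball.

We treat Theorem 1 and Theorem 2(c) together. The slow time is $\tau=t/n-\lfloor n\rho_c\rfloor$ in the first case, and $\tau=t/n$ in the second. For bounded $\tau$,
$$\rho(t)^2-\lambda=\delta\,a(\tau)+O(\delta^2),$$
with $a(\tau)=2\rho_c(\lfloor\tau\rfloor-\{n\rho_c\})$ and $a(\tau)=2\rho_cb$, respectively. Here $\{\cdot\}$ is the fractional part. The $k$-states are always taken at the current value of $\rho$.

**Lemma 9.** *For $k<K$ and $R,\gamma>0$, there is $R'$ such that the following holds for large $n$. Start (2) at any time with $|\tau|\le R$, within $R\delta$ of a $k$-state. Then, with probability at least $1-\gamma$, it comes within $R'\delta$ of a $(k+1)$-state at a time with $|\tau|\le R'$.*

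*Proof.* By symmetry, let the $k$-state be $o(\rho)=\sum_{i\le k}A_{\mathrm{id}}(\rho)^{ii}$. Put $o=o(\rho_c)$, $H=DV(o)$ and $y=\theta-o(\rho(t))$. It suffices to prove the claim along any sequence for which $\{n\rho_c\}$, the initial value of $\tau$ and the initial value of $y/\delta$ converge. Indeed, a sequence of counterexamples with $R',n\to\infty$ would have such a subsequence.

*Step 1: one block wins.* Let $P$ be the $\langle\cdot,\cdot\rangle_o$-orthogonal projection onto $\mathcal N$. By Lemma 3(b), $PH=HP=0$, and $H$ is negative definite on $\ker P$.

For $D\in\mathcal N$, we have $\langle z,D\rangle_o=\mathrm{Av}[w_ozD]$ and $w_oD\in\Theta$. The tables $w_o$ and $o(\rho)$ depend on different variables than $D$. Consequently, $Po(\rho)=0$, and $PW$ is $\varsigma$ times a standard Brownian motion in $\mathcal N$, with $\varsigma^2=\mathrm{Av}\,w_o^2$. On tables that depend only on the last $K-k$ features and positions, $P$ is the ordinary orthogonal projection.

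Write $y^0=Py=\sum_{i,j>k}A_{ij}^{ij}$ and $y^1=y-y^0$. Stop the process when $\tau$ or $|y|/\delta$ reaches an arbitrary fixed bound. Until then, the drift of $y$ is $Hy+O(\delta^2)$. In addition, $y^1$ jumps by at most $C\delta$ at the end of each epoch. So on $\Omega$,
$$|y_t^1|\le C(R+1)\,\delta\,e^{-c(t-t')}+O(\delta^{3/2}\log n),\tag{15}$$
where $t'$ is the starting time or the time of the latest jump. The constant $C$ here does not depend on the stopping bound.

Since $PH=0$, replacing $y$ by $y^0$ changes the drift of $y^0$ by $O(\delta|y^1|)$. By (15), this integrates to $o(\delta)$. By Lemma 1, the remaining drift of $A_{ij}$ is
$$\delta\,a(\tau)A_{ij}+\nabla\Phi(A_{ij})+O(\delta^3).$$
Gronwall's inequality now shows that, in slow time and up to the stopping time, the processes $A_{ij}/\delta$ converge in law to independent solutions of (14).

By Lemma 8, almost surely one of these solutions explodes strictly first. It visits every open set $\mathcal G_{R_2}$ before that, while the others stay bounded. Hence there are $S$ and $R_1$ with the following property. For every $R_2$ and all large $n$, with probability at least $1-\gamma/4$, there is a stopping time $t_1$ with $\tau\le S$ at which

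- one block lies in $\mathcal G_{R_2\delta}$ and has norm $O(\delta)$;
- the rest of $y$ has norm at most $R_1\delta$.

Note that $S$ and $R_1$ do not depend on $R_2$.

*Step 2: the other directions stay small.* Condition on the past at $t_1$, and relabel so that the winning block is $\mathcal A^{k+1,k+1}$. We identify it with $\mathcal A$, and let $P_1$ be the $\langle\cdot,\cdot\rangle_o$-orthogonal projection onto it. Write $y=A+z$ with $A=P_1y$.

By Lemma 1(a), $V_\rho(o(\rho)+A)=v_\rho(A)$. Also $P_1H=0$. For bounded $A$, small $z$ and $t\le t_1+n$, Taylor's formula therefore gives
$$dA=v(A)\,dt+O\big((\delta+|z|)(|A|+|z|)\big)\,dt+\delta^{3/2}P_1\,dW,\tag{16}$$
$$dz=(1-P_1)DV(o+A)z\,dt+O\big((\delta+|z|)|z|\big)\,dt+\delta^{3/2}(1-P_1)\,dW.\tag{17}$$
In addition, $z$ has at most one jump, of size $O(\delta)$.

We will choose constants $\Lambda$, $R_3$ and $R_2$, in this order. Let $t_2$ be the first time after $t_1$ at which one of the following occurs:

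1. $|z|\ge R_3\delta$;
2. $\int_{t_1}^t|v(A)|\ge\Lambda$;
3. $t-t_1\ge n/R_3$;
4. $A$ leaves a fixed ball $\mathcal B$, chosen so large that this is impossible on $\Omega$.

Define
$$Q_A(z)=\min_{D\in\mathcal A}\langle z-D,z-D\rangle_{o+A}.$$
This quadratic form is smooth in $A$. For $A\in\mathcal B$, it is comparable to $|z|^2$ on $\ker P_1$. Let $z^\perp=z-D$ attain the minimum. Since $DV(o+A)$ maps $\mathcal A$ into itself, the first term of (17) contributes
$$2\langle z^\perp,DV(o+A)z^\perp\rangle_{o+A}$$
to the drift of $Q=Q_A(z)$. By Lemma 3(c), this is nonpositive. By Itô's formula, the whole drift is thus at most
$$C\big(|v(A)|+\delta+|z|\big)Q+C\delta^3.$$

Away from the jump, the process
$$Q\exp\Big(-C\int_{t_1}^t\big(|v(A)|+\delta+|z|\big)\Big)-C\delta^3(t-t_1),$$
stopped at $t_2$, is therefore a supermartingale. For $R_3\ge1$, the integral is at most $\Lambda+2$. The jump replaces $Q$ by at most $2Q+C\delta^2$. Hence $\mathbb E|z_{t_2}|^2\le C'\delta^2$, where $C'$ depends on $S,R_1,\Lambda$, but not on $R_2$ or $R_3$. Choose $R_3$ so large that the first condition holds at $t_2$ with probability at most $\gamma/4$.

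*Step 3: the winner becomes a vocabulary.* We follow $A$ on $\Omega$ for as long as $|z|<R_3\delta$. Fix $r_1>0$ such that, for $|A|\le r_1$,
$$|v(A)-\nabla\Phi(A)|\le\tfrac\eta2|A|^2,\qquad|F(A)-\Phi(A)|\le\tfrac{c_0}4|A|^3.$$
Choose $R_2\ge2R_3/c_0$ large enough for two further requirements. First, the error term in (16) is at most $\frac\eta2|A|^2$ when $|A|\ge R_2\delta/2$. Second, the noise accumulated in (16) over time $n$ stays below $\eta R_2\delta$, with probability at least $1-\gamma/4$.

On this event, Lemma 7 shows that $|A|$ reaches $r_1$ within time $n/(2R_3)$. At that moment $F(A)\ge F_0:=c_0r_1^3/4$, and so far $\int|v(A)|\le Cr_1$.

From then on, $A$ is an $O(\delta)$-orbit of $v$, by (16). Apply Lemma 5 on $\mathcal B$. During the next $O(\log^4n)$ units of time, $F(A)$ stays above $F_0/2$, and $\int|v(A)|$ grows by at most one plus the oscillation of $\chi\circ F$ on $\mathcal B$. Take $\Lambda$ larger than the sum of this bound and $Cr_1$. This choice does not involve $R_2$ or $R_3$.

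Let $\mathcal K$ be the set of points of $\mathcal B$ with $F\ge F_0/2$, with small open balls around the $A_\nu(\rho_c)$ removed. The balls are chosen so that (13) applies in them. Since $F(0)=0$, Lemma 4 shows that every zero of $v$ in $\mathcal K$ is unstable. By Lemma 1(a), the same holds for the zeros of $V$ in $o+\mathcal K$. By continuity, it holds in a compact neighborhood of this set.

The parameter $\theta$ is within $O(\delta)$ of $o+A$. So Lemma 6, with $\sigma=\delta^{3/2}$ and $T=n$, shows that $A$ leaves $\mathcal K$ within time $O(\log^4n)$, with probability tending to one. It can only do so by entering one of the removed balls. By (13), after a further time $O(\log n)$ it is within $O(\delta)$ of some $A_\nu(\rho_c)$.

For large $n$, all of this happens before conditions 2–4 can stop the process. So, except with probability $3\gamma/4+o(1)$, the parameter comes within $O(\delta)$ of a $(k+1)$-state, at a time with $\tau\le S+1$. □

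*Proof of Theorem 1.* During the first epoch, $\rho=0$ and $V_0(\theta)=-\lambda\theta$. So $\theta_n$ is Gaussian, with mean $e^{-\lambda n}\theta_0$ and variance of order $\delta^3$. Its total variation distance from the law obtained with $\theta_0=0$ tends to zero. We may therefore assume that $\theta_0=0$.

Put $\hat\theta=\theta/\delta$. In the epoch with $\lfloor\tau\rfloor=-j$, where $j\ge1$, we have $\lambda-\rho^2\ge\rho_cj\delta$. By Lemma 3(a), the drift $\hat u$ of $\hat\theta$ in slow time satisfies
$$\langle\hat\theta,\hat u\rangle\le-\rho_cj|\hat\theta|^2+C|\hat\theta|^3.$$
Let $R$ be a large integer. For $j\ge R$ and $|\hat\theta|\le1$, Itô's formula bounds the drift of $|\hat\theta|^6$ by
$$-3\rho_cj|\hat\theta|^6+C|\hat\theta|^4\le C/j^2.$$
At the end of the first epoch, $\mathbb E|\hat\theta|^6\to0$. Summing over $j$ and using optional stopping, we find that $|\hat\theta|\le1$ at $\tau=-R$ with probability at least $1-C/R-o(1)$.

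Now apply Lemma 9 for $k=0,\dots,K-1$, using the strong Markov property. With probability as close to one as we wish, $\theta$ comes within $O(\delta)$ of a $K$-state while $\rho=\rho_c+O(\delta)$. By Lemma 2, this state is stable all the way up to $\rho_1$. The level $\rho$ changes by at most $\delta$ per unit time, so (13) keeps $\theta$ within $O(\delta)$ of the state until time $n^2$.

Thus the final policy approaches, in probability, the set of policies $\pi^{l,s(\rho_1)}$ with $l$ compositional. The law of the process is invariant under permutations of the positions, and of the letters within each position. These act transitively on compositional languages, so $l$ is uniform in the limit. Since $s(\rho_1)>0$, every policy close to $\pi^{l,s(\rho_1)}$ has the greedy language $l$. □

*Proof of Theorem 2.* (a) The table $\log w_\theta$ has the same alternating sums over $2\times2$ submatrices as $\theta$. Its entries are at most $K\log d$, and each row and column has a nonnegative entry. Hence $|\log w_\theta|\le C(1+|\theta|)$, so $V_1$ has linear growth and (2) has a global solution.

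The field $V_1$ commutes with all permutations of the $d^K$ messages, and these preserve $\theta_0=0$ and the law of $W$. So all $(d^K)!$ one-to-one languages are equally likely to be the greedy language.

(b) The objective is jointly continuous in $\rho$ and in the policy, on the closed set of mixtures of one-to-one languages. The features are independent, so
$$J_1\le(1-\lambda)I(X;M)\le(1-\lambda)K\log d,$$
and the last value is attained exactly by the one-to-one languages.

Let $U$ be the set of policies with $\pi(l(x)\mid x)>1/2$ for all $x$. Its relative boundary is compact and contains no one-to-one language. So, for $\rho$ close to $1$ and an initial policy close to $l$, the initial value of $J_\rho$ exceeds its maximum on that boundary. On $\Omega$ the parameter is bounded, and the field $V_\rho$ does not decrease $J_\rho$. By Itô's formula and Doob's inequality, the largest drop of $J_\rho$ below its initial value, up to time $n^2$, tends to zero in probability. So the policy stays in $U$ with probability tending to one.

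(c) The process starts at the $0$-state with $\tau=0$. Apply Lemma 9 $K$ times, and conclude as in the proof of Theorem 1.

(d) By Lemma 3(a), $0$ is a stable zero of $V_\rho$. The claim follows from (13). □
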